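# FedLPA: Tight Aggregator-Side Rates for Federated Quadratics with Stragglers via Lacunary Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In system-heterogeneous Federated Learning (FL), slow devices return unfinished local updates. FedLGA completes them on the aggregator, using a Taylor expansion and the updates of the fast devices. We determine the limits of all aggregator-side methods when the Taylor remainder vanishes, that is, on convex quadratics with a common Hessian. Devices run plain gradient steps at a fixed rate $\eta_l\le 1/L$, and arithmetic is exact. Suppose that fast devices take $E$ steps and stragglers take a fixed smaller number coprime to $E$. With identical objectives and exact gradients, the optimal squared gradient norm after $T$ rounds has order $T^{-4}+(ET)^{-2}$ for $\eta_l\le 1/(2LE)$, and $E^{-1}T^{-3}+(ET)^{-2}$ for $\eta_l=1/L$. Without stragglers the optimal orders are $T^{-2}$ and $E^{-1}T^{-2}$, so stragglers improve the minimax rate. The first rate persists under bounded data-heterogeneity. For heterogeneous data and $\eta_l=1/L$, completing a one-step update to small constant relative error takes $\Theta((E/\log E)^{1/3})$ rounds with the fast devices and $\Theta(\sqrt E)$ without them. The lower bounds hold for all randomized aggregators. We also prove that the speedup requires high precision.

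## I. Introduction

Federated Learning [2] trains a joint model by averaging the results of local training on remote devices. Devices differ in speed, so some finish only part of the requested $E$ local steps. Li, Qu, Tang and Lu [1] proposed to repair these updates without changing the devices. Their algorithm, FedLGA, estimates the missing part of each straggler's update from an approximate Hessian and the finished updates of its peers. For non-convex objectives, $N$ devices and a straggler fraction $\rho$, they state the rate $\mathcal O((1+\rho)/\sqrt{ENT}+1/T)$.

This approach raises two questions. How much can fast devices tell the aggregator about a straggler's missing steps? And what is the best rate that work on the aggregator alone can reach?

We study both questions on the instances of [1] whose Taylor remainder is zero. One might expect the best outcome to be the rate of a network without stragglers. This is false. Consider identical objectives, exact gradients and the learning rates allowed in [1]. If every device finishes, the optimal rate is $T^{-2}$. If one device stops one step early, it is $T^{-4}$ for $T\le E$.

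The reason is that two step counts expose two different powers of the same matrix. In $T$ rounds the aggregator can combine them into a sparse (lacunary) polynomial with about $T^2$ free coefficients. One step count gives only about $T$.

Our contributions, all for common-Hessian quadratics and a fixed local learning rate, are as follows.

- We prove a lower bound for every set of step counts and every randomized aggregator. It depends on the number of distinct sums of at most $T$ step counts.
- We give an exact-arithmetic algorithm, Federated Lacunary Polynomial Acceleration (FedLPA), that broadcasts one vector per round. For two step counts, identical objectives and exact gradients, it matches the lower bound at every $\eta_l\le1/L$. We also bound its error with heterogeneous data and noise, for small learning rates or one-step stragglers.
- For one-step stragglers and exact gradients, we determine the number of rounds needed to complete an update to constant relative error, including the logarithmic factor.
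- We show that replies of relative accuracy $\delta$ allow a gain of at most $\mathcal O(\log^2(4/\delta))$ over the straggler-free rate.

Sec. II formulates the problem, Sec. III develops FedLPA, and Sec. IV states the bounds. Sec. V discusses related works and Sec. VI concludes. The proofs are in the Appendix.

## II. Background and Problem Formulation

### A. Federated Learning Objective

The goal is to minimize $f=\frac1N\sum_{i=1}^N F_i$ over $\mathbb R^d$, starting from $w^0=0$. The analysis in [1] assumes $L$-smoothness, a bound $\|\nabla F_i-\nabla f\|\le\sigma_g$, and a bound $M$ on third derivatives. We read these as conditions on all of $\mathbb R^d$.

When $M=0$, each $F_i$ is quadratic. The bound $\sigma_g$ forces the Hessians to coincide, and boundedness of $f$ from below forces convexity. Up to constants,
$$F_i(w)=\tfrac12w^\top Hw-c_i^\top w,\qquad 0\preceq H\preceq LI,\qquad c=\tfrac1N\textstyle\sum_i c_i. \tag{1}$$
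Our lower bounds therefore apply for every $M\ge0$. Our upper bounds concern $M=0$ only.

### B. Problem Formulation

In each round the aggregator broadcasts a vector $w$. Device $i$ takes $E_i$ stochastic gradient steps from $w$ at the fixed rate $0<\eta_l\le1/L$ and returns the endpoint. The step counts are fixed and known. They form a set $S$ with largest element $E$.

The aggregator may be randomized, has unlimited memory and exact arithmetic, and outputs $\hat w$ after $T$ rounds. It knows the scalar parameters, but not $H$ or the $c_i$.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\ell,\ \theta$ | $\ell=\eta_lL\le 1$ and $\theta=\eta_lLE$ |
| $A,\ z$ | $A=I-\eta_lH$, and $z=1-\eta_l\lambda$ for $\lambda\in[0,L]$ |
| $p_e(z)$ | $1+z+\dots+z^{e-1}$ |
| $\Lambda_T$ | sums of at most $T$ elements of $S$, with repetition, including $0$ |
| $\langle\Lambda\rangle$ | $\operatorname{span}\{z^j:j\in\Lambda\}$ |
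| $\mathsf T_j$ | Chebyshev polynomial of degree $j$ |

With exact gradients, device $i$ replies to $w$ with
$$A^{E_i}w+\eta_l\,p_{E_i}(A)\,c_i. \tag{2}$$
Its finished update from $w^0$ would be $\Delta_{i,E}=\eta_lp_E(A)c_i$. The *completion problem*, taken from [1], is to estimate this vector.

Since $1-z^e\ge1-\exp(-e(1-z))$, we have
$$p_e(z)\ge\tfrac12\min\{e,\,1/(1-z)\}\qquad(0\le z\le1). \tag{3}$$

For the algorithm we take $S=\{E_s,E\}$ with $E_s<E$. A fraction $\rho\in(0,1)$ of the devices are stragglers taking $E_s$ steps. We write $\nu=E/\gcd(E_s,E)$. The learning-rate conditions of [1] imply $\theta<1/5$.

## III. Proposed Algorithm: FedLPA

### A. Design Motivation

With exact gradients, the reply to $v$ minus the stored reply to $0$ equals $A^{E_i}v$. With noisy gradients, the aggregator broadcasts $\Gamma v$ for a large scalar $\Gamma$ and divides the reply by $\Gamma$. One round thus supplies a product with $A^{E_s}$ or $A^E$. Define
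$$\mathcal P(m,n)=\langle\{aE_s+bE:\ 0\le a<m,\ 0\le b<n\}\rangle .$$

Any $P\in\mathcal P(m,n)$ can be applied to a vector $v$ in $m+n-2$ rounds by the Paterson–Stockmeyer scheme [9]. Write $P(z)=\sum_{b<n}z^{bE}P_b(z^{E_s})$ with $\deg P_b<m$.

1. A straggler supplies $A^{aE_s}v$ for all $a<m$, in $m-1$ rounds.
2. The aggregator forms all vectors $v_b=P_b(A^{E_s})v$ without communication.
3. A fast device performs the Horner steps $x\leftarrow A^Ex+v_b$, in $n-1$ rounds.

The cost is additive in $m$ and $n$, while $\dim\mathcal P(m,n)=mn$ for $m\le\nu$.

### B. Polynomial Approximation

The first lemma shows that each dimension is worth at least one degree of an ordinary polynomial.

**Lemma 1** (Acceleration). *Let $\Lambda$ be a set of $n\ge1$ nonnegative integers containing every multiple of $E$ in $[0,\max\Lambda]$, and let $k\ge1$. Put $\bar\lambda=\min\{L,(2n+1)/(\eta_lkE)\}$. Let $\tilde P\in\langle\Lambda\rangle$ interpolate $1/(1-z^E)$ at*
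$$z_j=1-\eta_l\bar\lambda\sin^2\frac{j\pi}{2n+1},\qquad j=1,\dots,n.$$
*Set $P=\sum_{b<k}z^{bE}+z^{kE}\tilde P$ and $R=1-(1-z^E)P$. Then for all $\lambda\in[0,L]$,*
$$|R(z)|\le1,\qquad \lambda R(z)^2\le\frac{L}{n(n+k\theta)}.$$

The second lemma completes an unfinished update. Define
$$\kappa=\sqrt{\frac{k^3\ln(k+1)}{\max\{\theta,1\}}},\qquad \varepsilon_k=\min\Big\{1,\ 11\exp\big(-\tfrac16\min\{k,\kappa\}\big)\Big\}.$$

**Lemma 2** (Completion). *Suppose that $E_s=1$ or $\theta\le1/2$. For every $k\ge1$ there is $C\in\mathcal P(k,k+1)$ with $|Cp_{E_s}/p_E-1|\le\varepsilon_k$ on $[1-\ell,1]$.*

### C. Algorithm of FedLPA

Let $T\ge7$, $k=\lfloor T/7\rfloor$ and $m=\min\{k,\nu\}$. Take $P\in\mathcal P(m,3k)$ from Lemma 1 with
$$\Lambda=\{aE_s+bE:0\le a<m,\ 0\le b<k\}\cup\{bE:0\le b<2k\}. \tag{4}$$

> **Algorithm 1: FedLPA, aggregator side**
> 1. Broadcast $0$ for $k$ rounds. Let $u_f$ and $u_s$ be the average replies of the fast devices and of the stragglers.
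> 2. If $\sigma_g=0$ and gradients are exact, set $u=u_f$. Otherwise set $u=(1-\rho)u_f+\rho\,C(A)u_s$, with $C$ from Lemma 2.
> 3. Output $\hat w=P(A)u$.

The three stages take at most $k$, $2k$ and $4k$ rounds. As in FedLGA, the devices are unchanged and the aggregator's work is linear in $d$.

## IV. Convergence Analysis

**Assumption 1** (Vanishing Taylor remainder). The objectives have the form (1), and $f(0)-\min f\le D$, where $D>0$.

**Assumption 2** (Local noise). At every point, conditionally on all previously drawn samples, each stochastic gradient is unbiased and has variance at most $\sigma_l^2$. Devices sample independently.

**Assumption 3** (Data-heterogeneity). $\|c_i-c\|\le\sigma_g$ for all $i$.

These assumptions hold throughout. Let $\mathcal R_T$ be the minimax value of $\mathbb E\|\nabla f(\hat w)\|^2$, with the supremum taken over the dimension $d$. All lower bounds are for sufficiently large $d$.

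### A. Optimal Convergence Rate

**Theorem 1.** *For any set $S$ of step counts and any $T\ge1$, even when $\sigma_l=\sigma_g=0$,*
$$\mathcal R_T\ge\frac{LD}{2048\,|\Lambda_T|\,(|\Lambda_T|+\theta T)}.$$
*The bound also holds if the aggregator may broadcast any fixed number of vectors per round.*

*Proof.* See Appendix A.

**Theorem 2.** *Let $S=\{E_s,E\}$ and $T\ge7$, with $k,m$ as in Sec. III-C.*

*(a) If $\sigma_l=\sigma_g=0$, FedLPA satisfies*
$$\|\nabla f(\hat w)\|^2\le \frac{2LD}{k^2m(m+\theta)}.$$

*(b) If $E_s=1$ or $\theta\le1/2$, then for all $\sigma_l,\sigma_g$ and sufficiently large $\Gamma$,*
$$\mathbb E\|\nabla f(\hat w)\|^2=\mathcal O\!\left(\frac{LD}{k^2m(m+\theta)}+\rho^2\varepsilon_k^2(LD+\sigma_g^2)+\frac{\sigma_l^2}{NT}\Big(\frac\rho{E_s}+\frac{1-\rho}E+\ell\Big)\right),$$
*with an absolute constant.*

*Proof.* See Appendix B.

**Corollary 1.** *Let $S=\{E_s,E\}$, $\sigma_l=0$ and $T\ge7$. Suppose either that $\sigma_g=0$, or that $\theta\le1/2$ and $\sigma_g^2\le LD$. Then*
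$$\mathcal R_T=\Theta\!\left(\frac{LD}{T^2\,\bar m\,(\bar m+\theta)}\right),\qquad \bar m=\min\{T,\nu\}.$$
*Without stragglers, that is, for $S=\{E\}$, the same formula holds with $\bar m=1$.*

*Proof.* We have $|\Lambda_T|\le\min\{\binom{T+2}2,T\nu+1\}\le3T\bar m$, so Theorem 1 gives the lower bound. Theorem 2 gives the upper bound, since $\varepsilon_k^2=\mathcal O(k^{-4})$ when $\theta\le1/2$.

For $S=\{E\}$ we have $|\Lambda_T|=T+1$. For the upper bound, take $P$ from Lemma 1 with $\Lambda=\{bE:0\le b<k\}$ and apply $P(A)$ to the average reply to $0$, as in Appendix B. ∎

**Table II: Order of $\mathcal R_T/(LD)$ for $\sigma_l=\sigma_g=0$ and $T\ge 7$**

| Step counts | $\eta_l\le1/(2LE)$ | $\eta_l=1/L$ |
|---|---|---|
| All equal to $E$ | $T^{-2}$ | $E^{-1}T^{-2}$ |
| $E_s$ and $E$, coprime | $T^{-4}+(ET)^{-2}$ | $E^{-1}T^{-3}+(ET)^{-2}$ |

**Remark 1.** The rates in Corollary 1 do not depend on $\rho$, so one straggler suffices. For coprime counts and $T\ge E$, the rate is $LD/(ET)^2$. This is the optimal order for $ET$ sequential gradient evaluations, although no device uses momentum.

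**Remark 2.** Suppose that several broadcasts per round are allowed and $\sigma_l=\sigma_g=0$. Then for *every* $S$, the bound of Theorem 1 is attained up to a constant in $2T+1$ rounds. Apply Lemma 1 with $\Lambda=\Lambda_T$ and $k=T$. The resulting $P$ lies in $\langle\Lambda_{2T}\rangle$, and $2T$ rounds of parallel queries produce $A^ju_f$ for all $j\in\Lambda_{2T}$.

### B. Optimal Completion of an Unfinished Update

At large learning rates, $\varepsilon_k$ becomes small only after about $(\theta/\log\theta)^{1/3}$ rounds. This delay is unavoidable.

**Theorem 3.** *Let $S=\{1,E\}$, $\sigma_l=0$ and $\sigma_g>0$, and fix a straggler $i$.*

*(a) In $2k$ rounds the aggregator can find $\hat\Delta$ with $\|\hat\Delta-\Delta_{i,E}\|\le\varepsilon_k\|\Delta_{i,E}\|$.*

*(b) Suppose that $320\,T^3(1+\ln T)\le\theta$. Then every $T$-round aggregator has an instance with*
$$\mathbb E\|\hat\Delta-\Delta_{i,E}\|^2\ge\tfrac18\|\Delta_{i,E}\|^2>0.$$
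*Under the same condition, $\mathcal R_T\ge\frac18\min\{\rho^2\sigma_g^2,\ LD/(40T^2)\}$.*

*Proof.* See Appendix C.

**Corollary 2.** *In this setting, fix $\epsilon\in(0,1/3]$ and let $\theta\ge2$. Completion to root-mean-square relative error $\epsilon$ takes $\Theta((\theta/\log\theta)^{1/3})$ rounds. If the replies of the fast devices are unavailable, it takes $\Theta(\sqrt\theta)$ rounds.*

**Remark 3.** Take $\eta_l=1/L$, $E_s=1$, $\sigma_l=0$, $\sigma_g^2=LD$ and constant $\rho$. Below a constant multiple of $(E/\log E)^{1/3}$ rounds, $\mathcal R_T=\Omega(LD/T^2)$, so local steps bring no gain over accelerated gradient methods. From a constant multiple of $(E\log E)^{1/3}$ rounds up to $E$ rounds, $\varepsilon_k^2=\mathcal O(E^{-4})$, and hence $\mathcal R_T=\Theta(LD/(ET^3))$. The optimal error thus falls by a factor of at least $E^{4/3-o(1)}$ while $T$ grows by a factor of order $\log^{2/3}E$.

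### C. The Role of Precision

**Proposition 1.** *Let $\sigma_l=\sigma_g=0$, $0<\delta\le1$ and $B=\ln(4/\delta)$. Suppose that each reply to $w$ may be adversarially perturbed by a vector of norm at most $\delta\|w-w^\star\|$, where $w^\star$ minimizes $f$. Then for every $S$, every aggregator has worst-case error*
$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac{LD}{320\,T^2B(B+\theta)}.$$

*Proof.* See Appendix A.

**Remark 4.** This is the formula of Corollary 1 with $\bar m$ replaced by the number of accurate digits. Attaining the optimal rate therefore needs $\Omega(\min\{T,\nu\})$ digits. FedLPA identifies what the replies make possible, and we do not claim that it is numerically stable.

## V. Related Works

FedLGA [1] and FedNova [3] correct unequal step counts on the aggregator. Both treat these counts as a source of error. Tyurin [8] proves time lower bounds for heterogeneous workers that return stochastic gradients. Our oracle instead returns the endpoints of local trajectories.

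The $T^{-2}$ barrier for gradient queries on quadratics is due to Nemirovsky [4]. Charles and Konečný [5] showed that local steps replace the Hessian by a better conditioned function of it, and Wang [6] determined the bias that such shared filters incur. Closest to our upper bound, Novoselov et al. [7] accelerate this surrogate on the server and obtain a term of order $1/(ET^2)$ in function value, with a matching lower bound for a relative-noise oracle. These works use one common local map, which corresponds to the first row of Table II. Rates of order $(ET)^{-2}$ are known when devices run accelerated local solvers [10]. To our knowledge, the second row of Table II and the cube-root completion bound are new.

Our proofs borrow several tools. The Markov inequality for Müntz polynomials is due to Benko, Erdélyi and Szabados [11], extending Newman's inequality. Lemma 1 is an analogue, for a rational target, of the Pinkus–Smith comparison principle (see [12]). Schur functions were applied to Müntz spaces in [13]. Lemma 2 combines von Golitschek's construction [14] with the random-walk expansion of monomials [15]. The kernel in Lemma B follows the sine-product method of Luxemburg and Korevaar [16]. Lemma A adapts the random-rotation arguments for matrix-vector queries [17, 18] to several functions of one matrix.

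## VI. Conclusions

On common-Hessian quadratics in exact arithmetic, unfinished updates carry information that finished updates alone do not. For two step counts and exact gradients, we determined the resulting rate under the conditions of Corollary 1, and the cost of completing a one-step update. Two questions remain open: the optimal rate for three or more step counts with a single broadcast per round, and whether Proposition 1 is tight.

## Appendix: Proofs

We prove the theorems first, then the key Lemmas 1 and 2. The auxiliary Lemmas A–C are stated and proved in Appendix E.

### A. Proof of Theorem 1 and Proposition 1

**A polynomial bound.** Suppose that $R(1)=1$ and that $r(s)=R(\exp(-s))$ satisfies
$$\max_{[0,\ell]}|r'|\le\mathcal M\max_{[0,\ell]}|r|,\qquad\text{where }\mathcal M\ell\ge1. \tag{5}$$
Let $s^*$ maximize $|r|$ on $[0,\ell]$, and put $s=\max\{s^*,1/(2\mathcal M)\}$. By (5), $|r(s)|\ge|r(s^*)|/2\ge1/2$.

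The corresponding $\lambda=(1-\exp(-s))/\eta_l$ lies between $s/(2\eta_l)$ and $L$. With $J=[L/(4\mathcal M\ell),L]$, we obtain
$$\max_{\lambda\in J}\lambda R(z)^2\ge\frac{L}{16\mathcal M\ell}. \tag{6}$$

**Theorem 1.** Let $\chi(\lambda)=\sqrt{2D/\lambda}$. Given $H$ with spectrum in $J$ and a unit vector $y$, set $w^\star=\chi(H)y$ and $c_i=Hw^\star$ for all $i$. Then $f(0)-\min f=D$.

The replies have the form required in Lemma A, with $\varphi_i=z^{E_i}$ and $\psi_i=(1-\varphi_i)\chi$. By induction on the rounds, every element of $\mathcal K_T$ equals $(1-R)\chi$ for some $R\in\langle\Lambda_T\rangle$ with $R(1)=1$. If all such $R$ satisfy (5), then (6) and Lemma A with $\omega(\lambda)=\lambda$ give an instance with
$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac{LD}{16\mathcal M\ell}. \tag{7}$$

The theorem of [11] states the following. For a set $\Lambda$ of $n\ge2$ distinct real exponents, $R\in\langle\Lambda\rangle$ and $0<a<b$,
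$$\max_{[a,b]}|zR'(z)|\le\Big(11\sum_{j\in\Lambda}|j|+\frac{128n^2}{\ln(b/a)}\Big)\max_{[a,b]}|R|.$$
Take $[a,b]=[\exp(-\ell),1]$ and $n=|\Lambda_T|$. Each exponent is at most $TE$, so (5) holds with $\mathcal M\ell=128n(n+\theta T)$. Now (7) is the claim. ∎

**Proposition 1.** The interval $[\exp(-\ell),1]$ has length at least $\ell/2$. By the classical Markov inequality, any polynomial $R$ of degree at most $n$ therefore satisfies
$$\max_{[0,\ell]}|r'|\le(4n^2/\ell)\max_{[0,\ell]}|r|. \tag{8}$$

Let $k=\lceil B+\sqrt{B\theta}\rceil$. Then $B(\theta+k)\le k^2\le5B(B+\theta)$. Lemma C gives polynomials $\varphi_i$ of degree at most $k$ with $\varphi_i(1)=1$ and $|\varphi_i-z^{E_i}|\le4\exp(-B)=\delta$ on $[1-\ell,1]$.

The adversary may thus reply with $w^\star+\varphi_i(A)(w-w^\star)$. In the preceding proof, $R$ now has degree at most $Tk$. By (8), the bound (7) holds with $\mathcal M\ell=4T^2k^2$, which proves the claim. ∎

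### B. Proof of Theorem 2

The numbers $aE_s$ with $0\le a<\nu$ are distinct modulo $E$, so the set (4) has at least $mk$ elements. Its maximum is $(2k-1)E$, so Lemma 1 applies.

First suppose that all products with powers of $A$ are exact. Define $\xi$ by $u=\eta_lp_E(A)(c+\xi)$. Since $\eta_lHp_E(A)=I-A^E$,
$$\nabla f(\hat w)=-R(A)c+(I-R(A))\xi. \tag{9}$$
The vector $c$ lies in the range of $H$, and $c^\top H^+c\le2D$. Lemma 1 gives
$$\|R(A)c\|^2\le\frac{2LD}{k^2m(m+\theta)},\qquad\|I-R(A)\|\le2.$$
In case (a) we have $\xi=0$, which proves (a).

For (b), only the second branch of stage 2 remains. Let $c_f$ and $c_s$ be the averages of $c_i$ over the two classes. Write
$$u_f=\eta_lp_E(A)(c_f+\zeta_f),\qquad u_s=\eta_lp_{E_s}(A)(c_s+\zeta_s).$$
Put $h=Cp_{E_s}/p_E-1$, so that $\|h(A)\|\le\varepsilon_k\le1$. Then
$$\xi=\rho\,h(A)c_s+(1-\rho)\zeta_f+\rho(I+h(A))\zeta_s,\qquad\|c_s\|\le\sqrt{2LD}+\sigma_g.$$

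Consider a run of $e$ steps. The noise added $j$ steps before its last step enters $\zeta$ through $A^jp_e(A)^{-1}$. By (3) and $p_e(z)\ge(j+1)z^j$, this matrix has norm at most $\min\{1/(j+1),\mu\}$, where $\mu=2(1/e+\ell)$. Moreover,
$$\sum_{j\ge0}\min\{1/(j+1),\mu\}^2\le\int_0^\infty\min\{1/t,\mu\}^2\,dt=2\mu.$$
The noise terms are martingale differences, so
$$\mathbb E\|\zeta_f\|^2\le\frac{4\sigma_l^2(1/E+\ell)}{(1-\rho)Nk},\qquad\mathbb E\|\zeta_s\|^2\le\frac{4\sigma_l^2(1/E_s+\ell)}{\rho Nk}.$$
Substituting into (9) proves (b) for exact products.

Finally, by (2), the reply to $\Gamma v$ divided by $\Gamma$ differs from $A^{E_i}v$ by at most $\eta_lE(\|c_i\|+\sigma_l)/\Gamma$ in root mean square, whatever $v$ is. These finitely many errors enter $\hat w$ through fixed polynomials in $A$, and $\|A\|\le1$. A value of $\Gamma$ depending only on the scalar parameters makes their contribution smaller than the first term of (b). ∎

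### C. Proof of Theorem 3 and Corollary 2

**Part (a).** One round gives $\eta_lc_i$. Applying $C(A)$ from Lemma 2 takes $2k-1$ further rounds.

**Part (b).** Give all fast devices the linear term $0$, and all stragglers a common linear term $c_s$. Let
$$J=[L/(80T^2),L],\qquad U=\{a+bE:\ a\ge0,\ b\ge1,\ a+b\le T\}.$$
Then
$$\sum_{u\in U}\frac1u\le\frac{T(1+\ln T)}E\le\frac{\ell}{320T^2}.$$
For each $C\in\langle\Lambda_{T-1}\rangle$, Lemma B therefore applies to both $(1-z)C-1$ and $(1-z)C-1+z^E$.

For completion, take $c_s=\tau\eta_l^{-1}p_E(A)^{-1}y$, with $\tau>0$ small enough for Assumptions 1 and 3. Then $\Delta_{i,E}=\tau y$. Use Lemma A with $\chi=\tau$ and $\omega=1$, and with $\psi_i=\tau/p_E$ for stragglers and $\psi_i=0$ otherwise. The elements of $\mathcal K_T$ have the form $\tau C/p_E$ with $C\in\langle\Lambda_{T-1}\rangle$, and
$$\Big|\frac C{p_E}-1\Big|=\frac{|(1-z)C-1+z^E|}{1-z^E}.$$
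By Lemma B this is at least $1/2$ somewhere on $J$. Thus $\gamma\ge\tau/2$, and Lemma A gives squared error at least $\tau^2/8$.

For optimization, take $c_s=\tau y$ with $\rho^2\tau^2=\min\{\rho^2\sigma_g^2,LD/(40T^2)\}$. Then $\|c_i-c\|\le\tau\le\sigma_g$ and $f(0)-\min f\le40T^2\rho^2\tau^2/L\le D$. Use Lemma A with $\chi=\rho\tau/\lambda$ and $\omega=\lambda$, and with $\psi_i=\eta_l\tau$ for stragglers. Every $P\in\mathcal K_T$ satisfies
$$\omega(P-\chi)=\rho\tau\big((1-z)C-1\big)$$
for some $C\in\langle\Lambda_{T-1}\rangle$. Hence $\gamma\ge\rho\tau/2$, and the claim follows. ∎

**Corollary 2.** The first claim follows from Theorem 3, since $1/8>1/9$.

Without the fast devices, $C$ has degree less than $T$. The completion argument then applies with $U=\{E\}$ whenever $320T^2\le\theta$. Conversely, (11) below with $r=E$ gives relative error $\epsilon$ at degree $\mathcal O(\sqrt\theta)$. ∎

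### D. Proof of Key Lemmas

**Proof of Lemma 1.** Let $\Omega(z)=\prod_j(z-z_j)$ and $\tilde R=1-(1-z^E)\tilde P$. The nodes are distinct points of $(0,1)$. We first show that
$$|\tilde R(z)|\le|\Omega(z)|/\Omega(1)\qquad(0\le z\le1). \tag{10}$$

Write $\Lambda=\{k_1>\dots>k_n\}$ and $\mu_i=k_i-n+i$. We use two descriptions of the Schur polynomial $s_\mu$ [19, Ch. I]. It equals $\det(z_j^{k_i})$ divided by the Vandermonde determinant. It is also the sum of the monomials of all semistandard tableaux of shape $\mu$. In particular $s_\mu(z_1,\dots,z_n)>0$, so interpolation from $\langle\Lambda\rangle$ is well defined.

For an integer $w>k_1$, let $I_w\in\langle\Lambda\rangle$ interpolate $z^w$. Cramer's rule gives
$$z^w-I_w(z)=\Omega(z)h_w(z),\qquad h_w(z)=\frac{s_{(w-n,\mu_1,\dots,\mu_n)}(z_1,\dots,z_n,z)}{s_\mu(z_1,\dots,z_n)}.$$
Each $h_w$ has nonnegative coefficients in $z$.

Append to the first row of a tableau a box containing the largest letter. This maps the tableaux for $h_w$ injectively into those for $h_{w+1}$, and multiplies each monomial by $z$. Therefore $h_{w+1}-zh_w$ has nonnegative coefficients, and by iteration so does $h_{w+E}-z^Eh_w$.

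Expand $1/(1-z^E)=\sum_bz^{bE}$. The series converges at the nodes, so it can be interpolated term by term. By the hypothesis on $\Lambda$, the terms with $bE\le k_1$ are reproduced exactly. Let $b_0$ be the first remaining index. For $z\in[0,1)$ other than the nodes,
$$\frac{\tilde R(z)}{\Omega(z)}=(1-z^E)\sum_{b\ge b_0}h_{bE}=h_{b_0E}+\sum_{b\ge b_0}\big(h_{(b+1)E}-z^Eh_{bE}\big).$$
The right side is nonnegative and nondecreasing in $z$. The left side tends to $1/\Omega(1)$ as $z\to1$. This proves (10).

Now put $y=\sqrt{\lambda/\bar\lambda}$. Comparing zeros and values at $\lambda=0$ gives
$$\frac{\Omega(z)}{\Omega(1)}=\frac{(-1)^n\mathsf T_{2n+1}(y)}{(2n+1)y}.$$
Since $R=z^{kE}\tilde R$, it follows that
$$|R(z)|\le\frac{z^{kE}\,|\mathsf T_{2n+1}(y)|}{(2n+1)y}.$$

For $y\le1$, the numerator is at most $\min\{1,(2n+1)y\}$. The case $y>1$ occurs only when $\eta_lkE\bar\lambda=2n+1$. The numerator is then at most $(2y\exp(-y^2))^{2n+1}\le1$. In both cases $|R|\le1$ and
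$$\lambda R^2\le\frac{\bar\lambda}{(2n+1)^2}=\frac L{\max\{(2n+1)^2,(2n+1)k\theta\}}\le\frac L{n(n+k\theta)}.\qquad∎$$

**Proof of Lemma 2.** If $\varepsilon_k=1$, take $C=0$. Otherwise we distinguish two cases.

*Case $\theta\le1/2$.* Put $r=E/E_s>1$ and $t=1-z^{E_s}$, so that $0\le t\le1/(2r)$. Then
$$\frac{p_E}{p_{E_s}}=\frac{1-(1-t)^r}t=\sum_{j\ge0}(-1)^j\binom r{j+1}t^j.$$
Let $C$ be the sum over $j<k$. Since $|\binom r{j+1}|\le r^{j+1}$, the tail is at most $2r\,2^{-k}$. By (3), $p_E/p_{E_s}\ge r/2$. The relative error is thus at most $4\cdot2^{-k}\le\varepsilon_k$.

*Case $E_s=1$.* If $k\ge E$, take $C=p_E$. So assume $k<E$. Replacing $\ell$ by $\max\{\ell,1/E\}$ only enlarges the interval, so assume also $\theta\ge1$. For an integer $1\le r\le E$, split
$$p_E=p_r+\sum_{r\le w<E}z^w.$$

For the low powers, take $X,q,\varphi$ from Lemma C and set $C_0=(1-\varphi)/(1-z)$. This is a polynomial of degree less than $k$. We have $0\le1-\mathsf T_j(x)\le\min\{2,j^2(1-x)\}$, and $\mathbb EX^4\le\theta/2+3\theta^2/4\le5\theta^2/4$. By Cauchy–Schwarz and (3),
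$$|p_r-C_0|\le\min\Big\{\frac{2q}{1-z},\ \frac2\ell\sqrt{q\,\mathbb EX^4}\Big\}\le3\sqrt q\,\min\Big\{\frac1{1-z},E\Big\}\le6\sqrt q\;p_E. \tag{11}$$

For the high powers, use $U=\{a+bE:0\le a<k,\ 1\le b\le k\}$. Its elements are distinct, and
$$\beta:=\sum_{u\in U}\frac1u\ge\frac{k\ln(k+1)}{2E}.$$
Fix $r\le w<E$. Start from $Q(z)=z^w$, and for each $u\in U$ in turn replace $Q$ by
$$(u-w)\,z^u\int_z^1Q(t)\,t^{-u-1}\,dt.$$
Direct integration shows that $Q$ remains $z^w$ plus a combination of the powers $z^u$ used so far.

If $|Q|\le Kz^{w/2}$ on $(0,1]$ before a step, the same bound holds afterwards with $K$ multiplied by
$$\frac{u-w}{u-w/2}\le\exp\Big(-\frac w{2u}\Big).$$
So $z^w$ is approximated from $\langle U\rangle$ with error at most $z^{w/2}\exp(-w\beta/2)$. Since $\sum_{w<E}z^{w/2}\le2p_E$, the high powers contribute an error of at most $2\exp(-r\beta/2)\,p_E$.

Choose $r=\min\{E,\lceil k^2/(\kappa\ell)\rceil\}$. Then $r\ell+k\le k^2/\kappa+2k$, so $q\le2\exp(-\min\{k,\kappa\}/3)$. If $r<E$, then $r\beta/2\ge\kappa/4$. If $r=E$, there are no high powers. The sum of the approximants lies in $\mathcal P(k,k+1)$ and has relative error at most
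$$(6\sqrt2+2)\exp(-\min\{k,\kappa\}/6)\le\varepsilon_k.\qquad∎$$

### E. Proof of Auxiliary Lemmas

**Lemma A.** *Let $J\subset(0,L]$ be compact, and let $\varphi_i,\psi_i,\chi,\omega$ be continuous functions on $J$. Suppose that device $i$ replies to $w$ with $\varphi_i(H)w+\psi_i(H)y$. Define*
$$\mathcal K_0=\{0\},\qquad\mathcal K_{t+1}=\mathcal K_t+\sum_i(\varphi_i\mathcal K_t+\mathbb R\psi_i),\qquad\gamma=\min_{P\in\mathcal K_T}\max_J|\omega(P-\chi)|.$$
*Fix the number of queries per round. In a sufficiently large dimension, for every randomized $T$-round aggregator, there are a symmetric $H$ with spectrum in $J$ and a unit vector $y$ such that*
$$\mathbb E\|\omega(H)(\hat w-\chi(H)y)\|^2\ge\gamma^2/2.$$

*Proof.* **The spectrum.** Assume $\gamma>0$, and let $G=\omega(P^*-\chi)$ attain it. The characterization of best uniform approximation [20, Ch. 3] gives distinct points $\lambda_1,\dots,\lambda_r\in J$ and probability weights $\alpha_j$ such that $|G(\lambda_j)|=\gamma$ and $\sum_j\alpha_j(G\omega P)(\lambda_j)=0$ for all $P\in\mathcal K_T$. By Pythagoras,
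$$\sum_j\alpha_j\,\omega(\lambda_j)^2(P-\chi)(\lambda_j)^2\ge\gamma^2\qquad(P\in\mathcal K_T). \tag{12}$$

Treat the output as a last query, and let $Q$ be the total number of queries. Split $\mathbb R^d$ into orthogonal spaces $V_1,\dots,V_r$, each of dimension at least $2r(Q+1)$, with projections $\Pi_j$ and unit vectors $e_j\in V_j$. Put
$$H_0=\sum_j\lambda_j\Pi_j,\qquad y_0=\sum_j\sqrt{\alpha_j}\,e_j.$$
The instance is $H=OH_0O^\top$, $y=Oy_0$, with $O$ a Haar orthogonal matrix. Fix the aggregator's random seed.

**The queries.** We construct independent standard Gaussian vectors $g_1,\dots,g_Q$. Write $Z_p=\operatorname{span}\{\Pi_jg_l:j\le r,\ l\le p\}$. After $p$ queries and $t$ completed rounds, put $W=\mathcal K_t(H_0)y_0+Z_p$, and let $\mathcal F$ be generated by $g_1,\dots,g_p$ and $O|_W$. We maintain two invariants:

- All queries and replies so far lie in $OW$ and are $\mathcal F$-measurable.
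- Given $\mathcal F$, the matrix $O$ is uniform among the orthogonal maps with its restriction to $W$.

The second invariant is preserved whenever we reveal $O$ on a larger $\mathcal F$-measurable subspace.

Write the next query as $v=v'+au$, with $v'\in OW$ and $u$ an $\mathcal F$-measurable unit vector orthogonal to $OW$. Given $\mathcal F$, the vector $O^\top u$ is uniform on the unit sphere of $W^\perp$. Multiply it by an independent chi variable with $\dim W^\perp$ degrees of freedom, and add an independent standard Gaussian on $W$. The result $g_{p+1}$ is standard Gaussian and independent of $\mathcal F$, and $O^\top v\in W+\mathbb Rg_{p+1}$.

Conditioning on $g_{p+1}$ determines $O$ on $W+\mathbb Rg_{p+1}$ and leaves it uniform on the complement. Now reveal $O$ on all the vectors $\Pi_jg_{p+1}$.

At the end of a round, enlarge $\mathcal K_t$ to $\mathcal K_{t+1}$. The reply to $v$ is $O(\varphi_i(H_0)O^\top v+\psi_i(H_0)y_0)$. Since $Z_p$ is $H_0$-invariant, this reply lies in the new space $OW$ and is determined by what has been revealed. Both invariants are restored.

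**The error.** We conclude that $O^\top\hat w\in P(H_0)y_0+Z_Q$ for some random $P\in\mathcal K_T$. Let $\pi_j$ be the squared norm of the projection of $e_j$ onto $\Pi_jZ_Q$. This is a uniformly random $Q$-dimensional subspace of $V_j$, so $\mathbb E\pi_j\le1/(2r)$.

The $V_j$-component of the rotated error has squared norm at least $(1-\pi_j)\alpha_j\omega(\lambda_j)^2(P-\chi)(\lambda_j)^2$. By (12), the total is at least $\gamma^2(1-\max_j\pi_j)$, whose expectation is at least $\gamma^2/2$. Averaging over the seed, some fixed $O$ attains this bound. ∎

**Lemma B.** *Let $U$ be a finite set of positive exponents with $\sum_{u\in U}1/u\le\ell/(320T^2)$. Let $G=G_0+G_1$, where $G_0$ is a polynomial of degree at most $T$ with $|G_0(1)|=1$, and $G_1\in\langle U\rangle$. Then $|G(z)|\ge1/2$ for some $\lambda\in[L/(80T^2),L]$.*

*Proof.* Put $h=\ell/(40T^2)$. For $u\in U$, consider the signed measure
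$$\tfrac u4\mathbf 1_{[0,4/u]}(t)\,dt-\tfrac14\delta_0+\tfrac14\delta_{4/u}.$$
Its Laplace transform at $w$ is
$$\Big(1-\frac wu\Big)\frac{1-\exp(-4w/u)}{4w/u}.$$
This equals $1$ at $w=0$ and $0$ at $w=u$.

At $w=\mathrm iux/2$ with $x$ real, its squared modulus is $(1+x^2/4)\sin^2x/x^2$. This is at most $1$, because for $\sin x\ne0$,
$$\frac1{\sin^2x}=\frac1{4\sin^2(x/2)}+\frac1{4\cos^2(x/2)}\ge\frac1{x^2}+\frac14.$$

Let $\phi$ be the convolution of all these measures with the uniform density on $[0,h/2]$. It is supported in $[0,h]$, has integral $1$, and satisfies $\int\phi(t)\exp(-ut)\,dt=0$ for all $u\in U$. Plancherel's theorem gives $\|\phi\|_2^2\le2/h$, so $\|\phi\|_1\le\sqrt2$.

Let $r(s)=G_0(\exp(-s))$, and let $|r|$ attain its maximum $K\ge1$ over $[0,\ell]$ at $s^*$. Choose an interval $[s,s+h]\subset[h,\ell]$ all of whose points are within $2h$ of $s^*$. By (8), $|r-r(s^*)|\le K/5$ on this interval. Since $\phi$ annihilates $G_1$,
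$$\Big|\int\phi(t)\,G(\exp(-s-t))\,dt\Big|=\Big|\int\phi(t)\,r(s+t)\,dt\Big|\ge K\Big(1-\frac{\sqrt2}5\Big).$$
Hence $|G(\exp(-s'))|\ge1/\sqrt2-1/5>1/2$ for some $s'\in[h,\ell]$. The corresponding $\lambda$ lies between $h/(2\eta_l)=L/(80T^2)$ and $L$. ∎

**Lemma C.** *Let $r,k\ge1$ be integers. Let $X$ be a sum of $r$ independent variables, each equal to $\pm1$ with probability $\ell/4$ apiece and to $0$ otherwise. Put*
$$x=1-\frac{2(1-z)}\ell,\qquad q=\mathbb P(|X|>k),\qquad\varphi(z)=1-\mathbb E\big[(1-\mathsf T_{|X|}(x))\mathbf 1_{|X|\le k}\big].$$
*Then $\deg\varphi\le k$, $\varphi(1)=1$ and $q\le2\exp(-k^2/(r\ell+k))$. For $z\in[1-\ell,1]$,*
$$\varphi(z)-z^r=\mathbb E\big[(1-\mathsf T_{|X|}(x))\mathbf 1_{|X|>k}\big]\in[0,2q].$$

*Proof.* Write $x=\cos t$. Then $z=1-\ell/2+(\ell/2)\cos t$ is the characteristic function of one summand. Therefore $z^r=\mathbb E\cos(tX)=\mathbb E\,\mathsf T_{|X|}(x)$, which gives the identity. The degree and the value at $1$ follow from the definition. The bound on $q$ is Bernstein's inequality with variance $r\ell/2$. ∎
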